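# The Speed at Which Bayesian Learning in Repeated Games Leads to Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A finite game with payoffs in $[0,1]$ is repeated forever, and actions are publicly observed. Each player knows his own payoffs and optimizes against a subjective prior. Types may be correlated and may range over a continuum. Nyarko (1992) showed that, if the true distribution is absolutely continuous with respect to every prior, beliefs conditioned only on the public history approach the correlated equilibria of the true game. We find the speed. Under the same hypothesis, almost surely, the number of dates at which these beliefs violate a given player's incentive constraints by more than $\varepsilon$ is at most
$$(8+o(1))\,\frac{|S|\log(1/\varepsilon)}{(1-\delta)\,\varepsilon^{2}}\qquad\text{as }\varepsilon\to0,$$
where $S$ is the set of action profiles and $\delta$ is his discount factor. The bound also holds for players who anticipate reactions to their deviations, in which case equilibrium means extensive-form correlated equilibrium of the discounted game. For such players, including myopic ones, the order is best possible jointly in $|S|$, $\delta$ and $\varepsilon$, provided every player has at least two actions and the game is not $2\times2$.

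## 1. Introduction.

Suppose that Bayesian players, each knowing only his own type, repeat a finite game and observe one another's actions. Nyarko (1992, Theorem 9.1; see also Nyarko, 1994) proved that a mild consistency condition on their priors is enough for learning: every limit point of beliefs about future play, not conditioned on own types, is a correlated equilibrium of the true game. His argument gives no rate. This paper asks for how many dates those beliefs can stay out of equilibrium.

We measure disequilibrium by a player's *gap*. This is the most he could gain, at his true payoffs, by disobeying a mediator who recommends play according to the beliefs. There are four results.

1. Under Nyarko's hypotheses, the number of dates at which a player's gap exceeds $\varepsilon$ is almost surely at most $(8+o(1))|S|\log(1/\varepsilon)/((1-\delta)\varepsilon^2)$. The constant does not depend on the priors (Theorem 9.1).
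2. Under a player's own prior, if his discount factor is at most $\delta$, a bound of the same order holds in expectation for every $\varepsilon$, with exponential tails (Theorem 9.3).
3. Nyarko's optimality condition holds the future fixed when a player contemplates a deviation. Our bounds also cover players who expect others to react. Limit points are then objective, extensive-form correlated equilibria of the true discounted game (Corollary 9.2).
4. For these players, and in particular for myopic ones, the order cannot be improved. This holds for every discount factor and for all action sets with at least two actions each, except $2\times2$ (Theorem 10.1).

We also give a finite-horizon bound in which relative entropy replaces absolute continuity (Theorem 9.4).

Convergence to Nash equilibrium with independent types is due to Jordan (1991, 1995) and Nyarko (1998). Jordan (1992) obtains an exponential rate for myopic players in that setting, given a sufficiently uniform prior and a regular limit. Kalai and Lehrer (1993, 1995) impose absolute continuity after types are realized, and obtain Nash or subjective correlated equilibria; Meulemans et al. (2025) give a recent version. Sandroni and Smorodinsky (1999) find the speed of merging under absolute continuity. Their rates do not answer our question, because conditioning on a payoff drawn from a continuum can destroy absolute continuity (see 2.1). We know of no earlier rate for Nyarko's model with arbitrary correlated types.

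Several of our tools are borrowed. Counting the dates at which a forecast is wrong goes back to Fudenberg and Levine (1992), and the entropy form of that argument to Gossner (2011). Covering a parameter set by small cells is standard in statistics and bandit theory (Yang and Barron, 1999; Dong and Van Roy, 2018). The martingale in section 8 is of the kind used by Kabanov, Liptser and Shiryaev (1977). The description of equilibrium by obedience constraints follows Forges (1986) and Solan (2001). Our lower bound probes an unknown coefficient with geometrically growing weight, as Li, Wang and Zhou (2019) do for linear bandits. Here the probing has to be sustained as an equilibrium among patient players.

Section 2 contains examples. Sections 3–8 set up the model, and sections 9 and 10 state the results. The proofs are in the appendix.

## 2. Examples.

**2.1. Matching Pennies with a Hidden Parameter.** Player A chooses the row and player B the column:

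| | LEFT | RIGHT |
|---|---|---|
| TOP | $1-x,\ 0$ | $0,\ 1$ |
| BOTTOM | $0,\ 1$ | $x,\ 0$ |

The number $x$ is uniform on $(0,1)$ and both players are told it. At every date they play the Nash equilibrium: A mixes equally and B chooses LEFT with probability $x$. If LEFT has occurred $k$ times in $n$ dates, beliefs not conditioned on types give it probability $\hat x_n=(k+1)/(n+2)$. A's one-period gap is $|\hat x_n-x|/2$, and its expected square is $1/(24(n+2))$.

> **Observation 1:** The expected sum of squared gaps over $N$ dates can grow like $\log N$.

The law of play given $x$ is singular with respect to the unconditional law, since the limiting frequency of LEFT reveals $x$.

**2.2. Why We Count Dates.** Let B be indifferent among all outcomes. Against LEFT, both rows pay A zero. Against RIGHT, one row pays 1 and the other 0, according to a fair coin seen by A. The players choose (TOP, LEFT) for $N$ dates. Then B chooses RIGHT and A chooses his better row. The one-period gap is zero for $N$ dates and then jumps to $1/2$.

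> **Observation 2:** There is no uniform bound on the *last* date at which the gap is large.

**2.3. Where the Logarithm Comes From.** The following sketch is made precise in the proof of Theorem 10.1. A has a safe row paying 0 and a risky row paying $+1$, $-1$ or $x$, depending on the column. Both players know $x$, whose decimal digits are random zeros and ones.

To test the $l$-th digit, B puts probability of order $\varepsilon10^l$ on the column paying $x$. He sets the odds of $\pm1$ so that A just breaks even, given the first $l$ digits. The two values of the digit give odds that differ by order $\varepsilon$, so an observer needs order $\varepsilon^{-2}$ dates to tell them apart. If the digit is 0, the observer meanwhile predicts play on which A loses an amount of order $\varepsilon$. This can be repeated for order $\log(1/\varepsilon)$ digits and for order $|S|$ payoff entries.

**2.4. Players Who Expect a Reaction.** Patient players who use grim trigger strategies in a prisoner's dilemma cooperate forever. This is optimal, but it would not be if a deviation left future play unchanged. We therefore treat two notions of optimality side by side.

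## 3. Some Notation.

Logarithms are natural, $x_+=\max(x,0)$, $0^0=1$ and $0\cdot\infty=0$. For a finite set $S$, a path is $s^\infty=(s_1,s_2,\dots)\in S^\infty$, and $s^n=(s_1,\dots,s_n)$ is its history at date $n$.

For a probability $Q$ on $S^\infty$ and a history $h$, write $Q(h)$ for the probability of $h$. Write $Q_h$ for the law of the continuation given $h$, shifted to begin at date 1. If $Q(h)=0$, fix $Q_h$ arbitrarily. Put $w_t(\delta)=(1-\delta)\delta^{t-1}$ and
$$\|P-Q\|_t=\sum_{h\in S^t}|P(h)-Q(h)|,\qquad D_\delta(P,Q)=\sum_{t\ge1}w_t(\delta)\|P-Q\|_t .$$
Since $\|P-Q\|_t$ is nondecreasing in $t$, $D_\delta$ is nondecreasing in $\delta$. If $Q^n\to Q$ weakly, then $D_\delta(Q^n,Q)\to0$.

## 4. The Game.

There is a finite set $I$ of at least two players. Player $i$ has a finite action set $S_i$, and $S=\prod_iS_i$ has at least two elements. Actions are observed after each date.

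Player $i$'s *parameter* is $\theta_i=(u_i,\delta_i)\in[0,1]^S\times[0,1)$, and his payoff is $\sum_tw_t(\delta_i)u_i(s_t)$. Nyarko's uniformly bounded utilities take this form after an affine change of scale. We write
$$v_i(u)=\max_{x\in\Delta(S_i)}\min_{s_{-i}}u(x,s_{-i})=\min_{y\in\Delta(S_{-i})}\max_{a\in S_i}u(a,y)$$
for the correlated minmax value.

## 5. Approximate Equilibria of the Complete Information Game.

**5.1. Plans and Gaps.** A *plan* $\varphi$ for player $i$ assigns an action to each history and recommended action. Along a path, put $b_t=\varphi(s^{t-1},s_{it})$. Let $t_\varphi\le\infty$ be the first date at which $b_t\ne s_{it}$. For a parameter $(u,\delta)$, define the date $t$ gain $f_t$ in one of two ways.

* *Passive:* $f_t=u(b_t,s_{-it})-u(s_t)$ for all $t$.
* *Strategic:* $f_t=0$ for $t<t_\varphi$; $\ f_t=u(b_t,s_{-it})-u(s_t)$ for $t=t_\varphi$; and $f_t=v_i(u)-u(s_t)$ for $t>t_\varphi$.

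In either case put
$$G_i(u,\delta,Q,\varphi)=E_Q\sum_{t\ge1}w_t(\delta)f_t,\qquad \Gamma_i(u,\delta,Q)=\sup_\varphi G_i(u,\delta,Q,\varphi)\in[0,1].$$
We call $\Gamma_i$ the passive or the strategic *gap*. When $\delta=0$, both equal
$$g_i(u,q)=\sum_{a\in S_i}\max_{b\in S_i}\sum_{s_{-i}}q(a,s_{-i})\,[u(b,s_{-i})-u(a,s_{-i})],$$
where $q$ is the date 1 marginal of $Q$. The set $CE(u)$ of correlated equilibria of the stage game consists of those $q$ with $g_i(u_i,q)=0$ for all $i$.

**5.2. The Passive Gap.** Maximizing separately at each history shows that the passive gap equals
$$\sum_{t\ge1}w_t(\delta)\sum_{h\in S^{t-1}}Q(h)\,g_i(u,q_h),\tag{5.3}$$
where $q_h$ is the date 1 marginal of $Q_h$. In Nyarko's definition (5.3)–(5.7), the distribution of later play does not vary with the deviation, so the later terms cancel. His equilibrium set $C(\theta)$ thus consists of those $Q$ with $q_h\in CE(u)$ whenever $Q(h)>0$. For positive discount factors, this is the set on which all passive gaps vanish.

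**5.4. The Strategic Gap.** An *autonomous device* sends each player a private signal at each date, and the joint law of its signals does not depend on play. Call $Q$ an *$\varepsilon$-correlated equilibrium distribution* of the repeated game if, for some such device, $Q$ is generated by a strategy profile from which no player can gain more than $\varepsilon$. For $\varepsilon=0$ this is extensive-form correlated equilibrium.

**5.5. Proposition.** *$Q$ is an $\varepsilon$-correlated equilibrium distribution of the repeated game $\theta$ if and only if every strategic gap $\Gamma_i(\theta_i,Q)$ is at most $\varepsilon$.*

**5.6. Lemma.** *Let $\ell(\delta)=-\log(1-\delta)$. For both kinds of gain and every plan, $G_i$ is affine in $Q$, and*
$$|G_i(u,\delta,P,\varphi)-G_i(u,\delta,Q,\varphi)|\le D_\delta(P,Q),$$
$$|G_i(u,\delta,Q,\varphi)-G_i(u',\delta',Q,\varphi)|\le2\|u-u'\|_\infty+2|\ell(\delta)-\ell(\delta')|.$$
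*The same inequalities therefore hold for $\Gamma_i$.*

## 6. The Incomplete Information Problem.

**6.1. Types and Priors.** Player $i$ has a type $\tau_i$ in an arbitrary measurable space $T_i$, and $\theta_i$ is a measurable function of $\tau_i$. His prior $\mu_i$ is a probability on $T\times S^\infty$, where $T=\prod_iT_i$. Let $P^{\tau_i}$ be the conditional law of play given $\tau_i$ under $\mu_i$.

**6.2. Bayesian Strategy Processes.** The priors form a *passive* Bayesian strategy process (BSP) if, for each $i$ and $\mu_i$-almost surely, every action $s_{i,n+1}$ maximizes $i$'s expected current payoff given $(\tau_i,s^n,s_{i,n+1})$. This is Nyarko's condition (6.3), in which later terms again cancel. It does not involve the discount factors.

For the second notion, an *environment* for $i$ is a rule that draws, at each date, a private signal for $i$ together with the current actions of the others. The draw may depend on earlier signals and on the history, including histories that $i$ does not intend to bring about. He sees the signal and then acts, and he may randomize privately.

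The priors form a *strategic* BSP if, for each $i$ and $\mu_i$-almost every $\tau_i$, the law $P^{\tau_i}$ is generated by some environment and a strategy that is optimal in it. Optimal means that, after each history of positive probability, no change of strategy from then on raises his conditional expected payoff from then on. The environments imagined by different players need not agree.

From now on "BSP" means either kind, and $\Gamma_i$ is the corresponding gap. We use optimality only through the next lemma.

**6.3. Lemma.** *In a BSP, for $\mu_i$-almost every $\tau_i$, we have $\Gamma_i(\theta_i(\tau_i),P^{\tau_i}_h)=0$ whenever $P^{\tau_i}(h)>0$.*

**6.4. Beliefs and Their Gaps.** Let $\mu_*$ be the true distribution on $T\times S^\infty$. For $j\in I\cup\{*\}$, let $Q^j$ be the marginal of $\mu_j$ on $S^\infty$, and put $Q^j_n=Q^j_{s^n}$. This is the belief about the future given the history but not the types. Define
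$$\gamma_n^{ij}=\Gamma_i(\theta_i,Q_n^j),\qquad M^{ij}(\varepsilon)=\#\{n\ge0:\gamma_n^{ij}>\varepsilon\}.$$
The gap is evaluated at player $i$'s *realized* parameter. In a strategic BSP, $Q^j_n$ is an $\varepsilon$-correlated equilibrium distribution of the true game at all but at most $\sum_iM^{ij}(\varepsilon)$ dates.

## 7. The Consistency Condition.

We use the weaker of Nyarko's two conditions.

**7.1. Condition (GGH).** *For every $i\in I$, $\mu_*$ is absolutely continuous with respect to $\mu_i$.*

A *common prior* is the special case in which $\mu_i=\mu_*$ for all $i$.

## 8. A Quantitative Form of Merging.

Blackwell and Dubins (1962) showed that absolute continuity makes beliefs merge. We need a bound on the accumulated discrepancy.

**8.1. Lemma.** *Let $P,Q$ be probabilities on $S^\infty$ and let $\delta\in[0,1)$. Put*
$$\Lambda=\inf_{n\ge0}\frac{Q(s^n)}{P(s^n)},\qquad V_\delta(P,Q)=\frac{1-\delta}{8}\sum_{n\ge0}D_\delta(P_{s^n},Q_{s^n})^2 .$$
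*Then $E_P\big[\sqrt\Lambda\,e^{V_\delta(P,Q)}\big]\le1$. In particular, if $P\ll Q$ then $V_\delta(P,Q)<\infty$, $P$-almost surely.*

## 9. The Speed of Convergence to Correlated Equilibria.

**9.1. Theorem. (The Almost Sure Rate.)** *Consider a passive or strategic BSP satisfying (GGH). Then $\mu_*$-almost surely, for all $i\in I$ and $j\in I\cup\{*\}$,*
$$\limsup_{\varepsilon\to0}\frac{\varepsilon^2M^{ij}(\varepsilon)}{\log(1/\varepsilon)}\le\frac{8|S|}{1-\delta_i},\qquad\limsup_{N\to\infty}\frac1{\log N}\sum_{n<N}(\gamma_n^{ij})^2\le\frac{4|S|}{1-\delta_i}.$$

**9.2. Corollary.** *Under (GGH), the following hold $\mu_*$-almost surely for every $j\in I\cup\{*\}$.*

*(a) In a passive BSP, every weak limit point of $Q^j_n$ lies in $C(\theta)$.*

*(b) In a passive BSP, let $d_n$ be the $\ell^1$ distance from the date 1 marginal of $Q_n^j$ to $CE(u)$. Then $\sum_{n<N}d_n^2=O(\log N)$ and $\#\{n:d_n>\varepsilon\}=O(\varepsilon^{-2}\log(1/\varepsilon))$, with constants depending on the true payoffs $u$.*

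*(c) In a strategic BSP, every weak limit point of $Q^j_n$ is an exact correlated equilibrium distribution of the true repeated game, in the sense of 5.4.*

Part (a) is Nyarko's convergence theorem. All of the above rests on the next estimate, which needs no consistency condition.

**9.3. Theorem. (A Bound Uniform over Priors.)** *In any BSP, for every $i$, $\bar\delta\in[0,1)$ and $\eta\in(0,1]$,*
$$E_{\mu_i}\Big[\mathbf 1\{\delta_i\le\bar\delta\}\exp\Big(\frac{1-\bar\delta}{8}\sum_{n\ge0}(\gamma_n^{ii}-\eta)_+^2\Big)\Big]\le(5/\eta)^{|S|}.$$
*Consequently, if $\delta_i\le\bar\delta$ holds $\mu_i$-almost surely, then for all $\varepsilon\in(0,1]$ and $x\geq 0$,*
$$E_{\mu_i}M^{ii}(\varepsilon)\le\frac{32|S|\log(10/\varepsilon)}{(1-\bar\delta)\varepsilon^2},\qquad\mu_i\Big(M^{ii}(\varepsilon)>\frac{32(|S|\log(10/\varepsilon)+x)}{(1-\bar\delta)\varepsilon^2}\Big)\le e^{-x}.$$

Under a common prior, these are statements about the true distribution and about every player's beliefs.

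The next result allows arbitrary priors. Let $H_N$ be the largest, over $j\in I$, of the relative entropy of the law of $(\theta_j,s^N)$ under $\mu_*$ with respect to its law under $\mu_j$.

**9.4. Theorem. (Without Condition (GGH).)** *Consider any BSP and any $\mu_*$ under which $\delta_i\le\bar\delta<1$ almost surely. Put $\bar H_N=(1-\bar\delta)\sum_{t\ge0}\bar\delta^{\,t}H_{N+t}$. Then for $j\in I\cup\{*\}$, $N\ge1$ and $\varepsilon\in(0,1]$,*
$$E_{\mu_*}\#\{n<N:\gamma_n^{ij}>\varepsilon\}\le\frac{96|S|\log(10/\varepsilon)+144\bar H_N}{(1-\bar\delta)\varepsilon^2}.$$
*In particular, if $H_N=o(N)$, the expected fraction of such dates tends to zero.*

**9.5. Remark.** The condition $H_N=o(N)$ can hold when (GGH) fails. Suppose payoffs are known, and independent tosses of a public coin select between two pure stage equilibria. The coin has a fixed bias, on which the players have a uniform prior. Then $H_N\le\log(N+1)$, although the priors give probability zero to the true limiting frequency.

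## 10. The Rate Cannot Be Improved.

**10.1. Theorem.** *There is an absolute constant $c>0$ with the following property. Suppose that every player has at least two actions and that $|S|>4$. Let player 1 have the fewest actions, and fix $\delta\in[0,1)$.*

*(a) For each $\varepsilon\in(0,1/20000]$ there is a strategic BSP, with a common prior and all discount factors equal to $\delta$, such that*
$$E\,M^{11}(\varepsilon)\ge\frac{c\,|S|\log(1/\varepsilon)}{(1-\delta)\varepsilon^2}.$$

*(b) There is a single such BSP in which, almost surely, both upper limits in Theorem 9.1 are at least $c|S|/(1-\delta)$ for $i=j=1$.*

*These processes are generated by Bayesian Nash equilibria. For $\delta=0$ they are also passive BSPs.*

The worst-case expected count for player 1 is therefore of order exactly $|S|\log(1/\varepsilon)/((1-\delta)\varepsilon^2)$. The case $\delta=0$ shows that the orders in $\varepsilon$ and $N$ are already attained in Nyarko's own model. It also shows that the orders in Corollary 9.2(b) are attained, since $d_n$ is at least the one-period gap.

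## 11. Concluding Remarks.

Nyarko's hypotheses determine a worst-case speed of learning as well as a limit. Differences between the priors do not affect its leading order: they add only a square-summable error to the gaps.

The results have some limits. Like Nyarko's theorem, they concern beliefs that are not conditioned on own types; his Observation 3 shows that this restriction is needed. The equilibria of 5.4 need not be sequentially rational off the path of play. Our lower bound uses opponents with constant payoffs, and it concerns one player's count. For the number of dates at which *some* player's gap exceeds $\varepsilon$, the upper and lower bounds differ by a factor of order $|I|$. We have not determined the exact order for $2\times2$ games, nor the exact dependence on $\delta$ for the passive gap.

## 12. Appendix. The Proofs.

**Proof of Lemma 5.6.** Each $f_t$ is a function of $s^t$ with $|f_t|\le1$. This gives the first inequality.

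Replacing $u$ by $u'$ changes $v_i$ by at most $\|u-u'\|_\infty$, and hence changes $f_t$ by at most $2\|u-u'\|_\infty$. If $\delta\le\delta'$, then $w_t(\delta')\ge\frac{1-\delta'}{1-\delta}w_t(\delta)$. Both sequences of weights sum to one, so
$$\sum_t|w_t(\delta)-w_t(\delta')|\le2\Big(1-\frac{1-\delta'}{1-\delta}\Big)\le2(\ell(\delta')-\ell(\delta)).$$
The second inequality follows. //

**Proof of Lemma 6.3.** The passive case follows from (5.3).

For the strategic case, fix $\tau_i$, a history $h$ of positive probability, and a plan $\varphi$. Modify the optimal strategy after $h$ as follows. At each date, draw the action that the original strategy would take, and apply $\varphi$ to it and to the history since $h$. After the first date at which this changes the action, play a maxmin mixed action forever, with fresh randomization.

Up to that first date, the history and the others' actions are as before. At every later date the expected payoff is at least $v_i(u_i)$, whatever the environment. So the conditional expected payoff changes by at least $G_i(\theta_i,P^{\tau_i}_h,\varphi)$. By optimality this is at most zero. //

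**Proof of Proposition 5.5.** The modification just described, applied at the null history, proves necessity.

For sufficiency, let the device draw a path $z^\infty$ from $Q$. Independently, for each player $j$ and date $t$, let it draw $y_t^j\in S_{-j}$ from a distribution that holds $j$ to $v_j(u_j)$. At date $t$, player $i$ is told $z_{it}$, the profile $z_{t-1}$, and his own coordinate of $y_t^j$ for each $j\ne i$.

The players follow $z^\infty$ as long as past play has agreed with it. After the first disagreement, let $j$ be the lowest-numbered player who departed. From then on the others play $y_t^j$. These strategies generate $Q$.

Suppose that $i$ alone deviates. Condition on his private randomization and on the draws $y^j_t$ with $j\ne i$; these are independent of $z^\infty$ and of the $y_t^i$. His behavior up to and including his first departure is then a plan $\varphi$. At each later date he earns at most $v_i(u_i)$ in expectation. His gain is therefore at most $G_i(\theta_i,Q,\varphi)\le\varepsilon$. //

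**Proof of Lemma 8.1.** For probability vectors $p,q$, let $A=\sum\sqrt{pq}$. By Cauchy–Schwarz, $\|p-q\|_1^2\le(2-2A)(2+2A)$. Hence
$$A\le\exp(-\|p-q\|_1^2/8).\tag{12.1}$$
Fix integers $L\ge1$ and $0\le\rho<L$, and put $n_k=\rho+kL$. Define
$$X_k=\frac18\sum_{m=0}^{k-1}\|P_{s^{n_m}}-Q_{s^{n_m}}\|_L^2,\qquad Z_k=\Big(\frac{Q(s^{n_k})}{P(s^{n_k})}\Big)^{1/2}e^{X_k}.$$
The variable $X_{k+1}$ is determined by $s^{n_k}$. Applying (12.1) to the conditional laws of the next $L$ profiles gives $E_P[Z_{k+1}\mid s^{n_k}]\le Z_k$. Also $E_PZ_0\le1$. Thus $E_P[\sqrt\Lambda e^{X_k}]\le1$ for all $k$. Writing $X^{L,\rho}=\lim_kX_k$, monotone convergence gives
$$E_P\big[\sqrt\Lambda\,e^{X^{L,\rho}}\big]\le1.\tag{12.2}$$

By Jensen's inequality, $D_\delta^2\le\sum_Lw_L(\delta)\|\cdot\|_L^2$. Therefore
$$V_\delta(P,Q)\le\sum_{L\ge1}\sum_{\rho=0}^{L-1}(1-\delta)w_L(\delta)\,X^{L,\rho}.$$
The coefficients sum to $(1-\delta)^2\sum_LL\delta^{L-1}=1$. Convexity of the exponential and (12.2) now prove the inequality.

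If $P\ll Q$, the ratios $P(s^n)/Q(s^n)$ form a nonnegative $Q$-martingale. They are thus bounded in $n$, $Q$-almost surely and hence $P$-almost surely. So $\Lambda>0$ and $V_\delta<\infty$, $P$-almost surely. //

We prove Theorem 9.3 next, since the other results of section 9 depend on it. The idea is that an observer who knew $\theta_i$ approximately would hold beliefs with a small gap. The public beliefs merge with that observer's beliefs at a cost governed by the number of possible approximations.

**Proof of Theorem 9.3.** Partition $[0,1]^S$ into at most $\lceil4/\eta\rceil^{|S|}\le(5/\eta)^{|S|}$ cubes of side at most $\eta/4$. Partition $[0,\bar\delta]$ into the sets
$$\{\delta:\ k\eta/4\le\ell(\bar\delta)-\ell(\delta)<(k+1)\eta/4\},\qquad k=0,1,\dots$$
A *cell* $z$ is the product of a cube and one of these sets. We consider only cells with $\pi_z=\mu_i(\theta_i\in z)>0$.

Let $\delta_z$ be the largest discount factor in $z$, and put
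$$\omega_z=\frac{1-\bar\delta}{1-\delta_z}=e^{-k\eta/4}\le1.$$
Let $P^z$ be the law of play under $\mu_i$ given $\theta_i\in z$.

Fix $\theta\in z$ and a history $h$ with $P^z(h)>0$. The law $P^z_h$ is a mixture of the laws $P_h^{\tau_i}$, over types whose parameter lies in $z$ and for which $h$ has positive probability. By Lemma 6.3, every plan has gain at most zero under almost every such law, when evaluated at that type's own parameter. By Lemma 5.6, its gain evaluated at $\theta$ is at most $2\eta/4+2\eta/4=\eta$. Since $G_i$ is affine, $\Gamma_i(\theta,P_h^z)\le\eta$.

Using Lemma 5.6 again, and the monotonicity of $D_\delta$ in $\delta$, we get
$$\gamma_n^{ii}\le\eta+D_{\delta_z}(P^z_{s^n},Q^i_{s^n})\qquad\text{for all }n,$$
almost surely on $\{\theta_i\in z\}$. On that event, the exponent in the theorem is therefore at most $\omega_zV_z$, where $V_z=V_{\delta_z}(P^z,Q^i)$.

Now $Q^i\ge\pi_zP^z$, so Lemma 8.1 gives $E_{P^z}e^{V_z}\le\pi_z^{-1/2}$. By convexity, $e^{\omega_zV_z}\le1+\omega_ze^{V_z}$. The expectation in the theorem is thus at most
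$$\sum_z\big(\pi_z+\omega_z\sqrt{\pi_z}\big)\le1+\Big(\sum_z\omega_z^2\Big)^{1/2}\le1+\Big(\frac{(5/\eta)^{|S|}}{1-e^{-\eta/2}}\Big)^{1/2}.$$
Put $y=(5/\eta)^{|S|/2}\ge5/\eta\ge5$. Since $1-e^{-\eta/2}\ge\eta/3\ge1/y$, the last expression is at most $1+y^{3/2}\le y^2$. This is the first assertion.

For the others, take $\eta=\varepsilon/2$. The sum in the exponent is then at least $\varepsilon^2M^{ii}(\varepsilon)/4$. Apply Jensen's inequality and Markov's inequality. //

**Proof of Theorem 9.1.** Put $Y(\eta)=\sum_n(\gamma_n^{ii}-\eta)_+^2$, which is nonincreasing in $\eta$. Fix a rational $\bar\delta\in[0,1)$. By Theorem 9.3, for $k\ge1$,
$$\mu_i\Big(\delta_i\le\bar\delta\ \text{ and }\ \tfrac{1-\bar\delta}8\,Y(2^{-k})>|S|\log(5\cdot2^k)+2\log k\Big)\le k^{-2}.$$
Apply the Borel–Cantelli lemma, use monotonicity between consecutive powers of 2, and let $\bar\delta$ decrease to $\delta_i$ through the rationals. This gives
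$$\limsup_{\eta\to0}\frac{Y(\eta)}{\log(1/\eta)}\le\frac{8|S|}{1-\delta_i}\tag{12.3}$$
$\mu_i$-almost surely. By (GGH), it also holds $\mu_*$-almost surely.

Put $e_n=D_{\delta_i}(Q_n^i,Q_n^j)$, so that $\gamma_n^{ij}\le\gamma_n^{ii}+e_n$. By (GGH), $Q^*\ll Q^i$ and $Q^*\ll Q^j$. Apply Lemma 8.1 to both pairs, at every rational discount factor. Monotonicity of $D_\delta$ and the triangle inequality give $B=\sum_ne_n^2<\infty$, $\mu_*$-almost surely.

Fix $\alpha\in(0,1)$. At each date counted by $M^{ij}(\varepsilon)$, we have $(\gamma_n^{ii}-\alpha\varepsilon)_++e_n\ge(1-\alpha)\varepsilon$. By Minkowski's inequality,
$$(1-\alpha)\,\varepsilon\sqrt{M^{ij}(\varepsilon)}\le\sqrt{Y(\alpha\varepsilon)}+\sqrt B .$$
Use (12.3) and then let $\alpha\to0$. This proves the first bound. Similarly,
$$\Big(\sum_{n<N}(\gamma_n^{ij})^2\Big)^{1/2}\le\sqrt{Y(N^{-1/2})}+1+\sqrt B,$$
and (12.3) gives the second. //

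**Proof of Corollary 9.2.** Theorem 9.1 implies $\gamma_n^{ij}\to0$. By Lemma 5.6, all gaps vanish at any weak limit point. Part (c) now follows from Proposition 5.5.

A passive BSP remains one if the discount factors are changed. Setting them all equal to $1/2$ and using (5.3) gives (a).

For (b), set them equal to zero. Hoffman's (1952) theorem says that the distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining inequalities, where the constant depends only on those inequalities. The polyhedron $CE(u)$ is nonempty, and each obedience constraint of player $i$ is violated by at most $g_i$. So $d_n\le C(u)\max_i\gamma_n^{ij}$, and Theorem 9.1 applies. //

**Proof of Theorem 9.4.** We may assume $\bar H_N<\infty$. Note that $H_N\le\bar H_N$, because $H_N$ is nondecreasing in $N$. Put $\eta=\varepsilon/2$ and
$$U=\frac{1-\bar\delta}8\sum_{n<N}(\gamma_n^{ii}-\eta)_+^2 .$$
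This is a bounded function of $(\theta_i,s^N)$. Let $r$ be the density of the law of $(\theta_i,s^N)$ under $\mu_*$ with respect to its law under $\mu_i$. By Jensen's inequality and Theorem 9.3,
$$E_{\mu_*}[U-\log r]\le\log E_{\mu_*}[e^U/r]\le\log E_{\mu_i}[\mathbf 1\{\delta_i\le\bar\delta\}e^U]\le|S|\log(5/\eta).$$
Hence $E_{\mu_*}U\le\bar H_N+|S|\log(10/\varepsilon)$.

Next let $k_t$ be the $\mu_*$-expected relative entropy of the date 1 marginal of $Q_t^*$ with respect to that of $Q_t^j$. The chain rule gives $\sum_{t<N}k_t\le H_N$. The chain rule and Pinsker's inequality give
$$E_{\mu_*}\|Q_n^*-Q_n^j\|_L^2\le2\sum_{t<L}k_{n+t}.$$
Averaging over $L$ with weights $w_L(\bar\delta)$ and summing over $n$, we obtain
$$E_{\mu_*}\sum_{n<N}D_{\bar\delta}(Q_n^*,Q_n^j)^2\le2\sum_{t\ge0}\bar\delta^{\,t}H_{N+t}=\frac{2\bar H_N}{1-\bar\delta}.$$
The same holds with $i$ in place of $j$. Finally,
$$(\gamma_n^{ij}-\eta)_+^2\le3(\gamma_n^{ii}-\eta)_+^2+3D_{\bar\delta}(Q_n^*,Q_n^i)^2+3D_{\bar\delta}(Q_n^*,Q_n^j)^2 .$$
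The sum of the left side over $n<N$ thus has expectation at most $(24|S|\log(10/\varepsilon)+36\bar H_N)/(1-\bar\delta)$. Each date with $\gamma_n^{ij}>\varepsilon$ contributes at least $\varepsilon^2/4$ to that sum. This proves the bound. If $H_N=o(N)$, then $\bar H_N=o(N)$, which gives the last assertion. //

**Proof of Theorem 10.1.** We use payoffs in $[-1,1]$. The map $u\mapsto(u+1)/2$ returns them to $[0,1]$ and halves all gaps.

*The game.* Call player 1's actions rows, and call the elements of $S_{-1}$ columns. Let there be $m$ rows and $K$ columns. The hypotheses give $m\ge2$ and $K\ge\max(m,3)$.

Designate $r=\lfloor m/2\rfloor$ rows as *risky* and the rest as *safe*. Label the columns $F,W_1,\dots,W_r,X_1,\dots,X_{K'}$, where $K'=K-1-r$. Since $r\ge m/3$ and $K'\ge K/4$,
$$d:=rK'\ge|S|/12 .$$
Let $L$ be the least positive integer with $\delta^L\le1/2$. Put
$$\beta=\delta^{L-1}>\tfrac12,\qquad A=\sum_{t=0}^{L-1}\delta^t,\qquad\kappa=(1-\delta)\beta A/2 .$$
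Then $L\ge A\ge1/(2(1-\delta))$, $\ \beta/A\le1$ and $\kappa\ge1/8$.

Safe rows pay player 1 zero against every column. Risky row $a$ pays him

* $-\beta/2$ against $F$;
* $1$ against $W_a$, and $-1$ against $W_{a'}$ for $a'\ne a$;
* $x_{ak}=\sum_{l\ge1}\xi_{akl}10^{-l}\in[0,1/9]$ against $X_k$.

The digits $\xi_{akl}$ are independent fair bits, and all players know them. Player 1's minmax value is zero, since he has a safe row and no row pays more than zero against $F$.

The other players have constant payoffs. Their types also contain a shared sequence of independent uniform random variables, unknown to player 1, which they use for all randomizations.

*The strategies.* Fix an integer-valued function $J$ with $J(l)\ge l$, to be chosen later. Play is divided into *stages*, one for each triple $(a,k,l)$, taken in order of increasing $l$. Within a given stage write $x=x_{ak}$, $\xi=\xi_{akl}$ and
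$$\sigma=10^{-J(l)},\qquad\lambda=10^l\sigma/4\le\tfrac14,\qquad R=\tfrac25\sigma^{-2}.$$
The number $R$ is an even integer, at least 40. For $\zeta\in\{0,1\}$ put
$$y_\zeta=\sum_{l'<l}\xi_{akl'}10^{-l'}+\zeta10^{-l},\qquad p_\zeta=\frac1{2+\beta/A-2\lambda(1-y_\zeta)}\in[\tfrac13,\tfrac23].$$

The stage consists of $R$ *rounds* of $2L-1$ dates each, followed by one *announcement*. In a round:

* At dates $1,\dots,L-1$, the profile is $(a,F)$.
* At date $L$, player 1 chooses $a$. The others draw a lottery, which succeeds with probability $p_\xi$.
* After a success, at each of the dates $L,\dots,2L-1$, the row is $a$. The column is, independently at each date, $X_k$ with probability $\lambda$ and $W_a$ otherwise.
* After a failure, the column is $F$ at dates $L,\dots,2L-1$. Player 1 chooses a fixed safe row from date $L+1$ to the end of the round.

The announcement is $(a,W_a)$ if $\xi=1$, and (safe row, $F$) if $\xi=0$. If player 1 ever departs from the prescribed row, the others play $F$ forever.

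Suppose the lottery succeeds with probability $p_\zeta$. The normalized value of a round to player 1, discounted to its first date, is then
$$(1-\delta)\Big[-\frac\beta2(A-\beta)+\beta\Big(p_\zeta A(1-\lambda+\lambda x)-(1-p_\zeta)\frac\beta2\Big)\Big]=2\kappa\lambda\,p_\zeta\,(x-y_\zeta).\tag{12.4}$$

**Claim 10.1.1.** *These strategies are optimal after every history of positive probability.*

*Proof.* Only player 1 needs checking. He knows $\xi$, and $x\ge y_\xi$. By (12.4), each round has nonnegative value at its start. Up to the lottery, only negative payoffs have been collected in the round, so its remainder still has nonnegative value. After the lottery, and at announcements, all payoffs are nonnegative. Obedience therefore yields at least zero from any date on.

A departure yields an expected current payoff of at most zero. Indeed, no row pays more than zero against $F$, and a safe row always pays zero. A risky row other than $a$ pays $-1$ against $W_a$, and at most $-(1-\lambda)+\lambda/9<0$ against the mixture used after a success. After a departure the column is always $F$. So departing yields at most zero in total. //

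The strategies thus generate a strategic BSP with a common prior. When $\delta=0$ it is also a passive BSP.

*The public beliefs.* At the start of a stage, $y_0$ and $y_1$ are known from earlier announcements, and $\xi$ is a fair bit independent of the history. The column at date $L$ of each round reveals the outcome of the lottery. Until the announcement, these outcomes are the only evidence about $\xi$.

Let $Z_\rho$ be the likelihood ratio of $\xi=1$ against $\xi=0$ after $\rho$ lotteries. Call the stage *slow* if $\xi=0$ and $Z_\rho\ge1/2$ for all $\rho\le R$.

**Claim 10.1.2.** *Given the history at its start, each stage is slow with probability at least $1/4$.*

*Proof.* We have $|p_1-p_0|=2\lambda10^{-l}p_0p_1\le2\sigma/9$. Hence
$$\chi:=\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{2\sigma^2}9,\qquad R\chi<\frac1{10}.$$
Given $\xi=0$, the sequence $Z_\rho$ is a martingale with mean one, and $Z_R$ has variance $(1+\chi)^R-1<1/8$. By Doob's maximal inequality, the probability that some $Z_\rho$ falls below $1/2$ is at most $4\cdot\frac18=\frac12$. Finally, $\xi=0$ has probability $1/2$. //

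**Claim 10.1.3.** *In a slow stage there are at least $\sigma^{-2}/(12(1-\delta))$ dates at which player 1's gap, after rescaling, exceeds $\sigma/2000$.*

*Proof.* Before the announcement, the public posterior $\pi$ of $\xi=1$ is at least $1/3$. The true entry satisfies $x-y_0\le10^{-l}/9$, and so $x-y_1\le-\frac89 10^{-l}$.

Consider any round of the stage that has not yet begun. By (12.4), its value under the public belief, at the true payoffs, is
$$2\kappa\lambda\big[(1-\pi)p_0(x-y_0)+\pi p_1(x-y_1)\big]\le\frac{\kappa\sigma}2\Big[\frac49\cdot\frac19-\frac19\cdot\frac89\Big]\le-\frac\sigma{324}.$$

Fix $\rho$ with $2\le\rho\le R/2$. There are $L$ values of $n$ for which $s^n$ includes the lottery date of round $\rho-1$ but no date of round $\rho$. For such an $n$, consider the plan that obeys until round $\rho$ begins and then switches to a safe row. The switch comes at most $L-1$ dates after date $n+1$, so it is discounted by a factor of at least $\beta>1/2$.

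The minmax value is zero. The plan's gain is therefore this factor times the negative of the forecast value of all play from round $\rho$ onward. In that value:

* round $\rho$ contributes at most $-\sigma/324$;
* the later rounds of the stage contribute at most zero;
* everything afterwards contributes at most $\delta^{(2L-1)(R-\rho+1)}\le2^{-R/2}\le\sigma/10^4$.

The last inequality holds because $R/2=\sigma^{-2}/5$ and $\sigma\le1/10$. So the gain is at least
$$\tfrac12\big(\tfrac1{324}-10^{-4}\big)\sigma>\sigma/1000,$$
and it exceeds $\sigma/2000$ after rescaling. The number of such dates is $L(R/2-1)\ge L\sigma^{-2}/6\ge\sigma^{-2}/(12(1-\delta))$. //

*Part (a).* Let $J_0$ be the largest integer with $10^{-J_0}\ge2000\varepsilon$. Then $J_0\ge1$, $\ 10^{-J_0}<20000\varepsilon$ and $\log(1/\varepsilon)\le14J_0$.

Take $J(l)=\max(l,J_0)$. The first $dJ_0$ stages all have $\sigma=10^{-J_0}$. By Claims 10.1.2 and 10.1.3,
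$$E\,M^{11}(\varepsilon)\ge\frac{dJ_0}4\cdot\frac{(20000\,\varepsilon)^{-2}}{12(1-\delta)}.$$
Since $d\ge|S|/12$, this proves (a).

*Part (b).* Let $J(l)$ be the least power of 2 that is at least $l$. For $b\ge1$, *block* $b$ consists of the $d2^{b-1}$ stages with $2^{b-1}<l\le2^b$. They all have $\sigma=\sigma_b:=10^{-2^b}$.

Whether a stage is slow is determined by the history at its end. By Claim 10.1.2 and the Azuma–Hoeffding inequality, the probability that fewer than one eighth of the stages in block $b$ are slow is at most $\exp(-d2^{b-1}/32)$. These probabilities are summable.

Put $\varepsilon_b=\sigma_b/2000$. By the Borel–Cantelli lemma and Claim 10.1.3, almost surely every sufficiently late block $b$ contains at least
$$\frac{d\,2^b\,\sigma_b^{-2}}{192(1-\delta)}$$
dates with gap above $\varepsilon_b$.

We have $\log(1/\varepsilon_b)=(1+o(1))2^b\log10$. This gives the lower bound on the first upper limit. Block $b$ ends by date $N_b=2Ld\,2^b\sigma_b^{-2}$, and $\log N_b=(1+o(1))2^b\log100$. Each of the dates just counted adds at least $\varepsilon_b^2$ to $\sum_{n<N_b}(\gamma_n^{11})^2$. This gives the lower bound on the second. //
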